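\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\mE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Global Convergence of the Alternating Subspace Method via Envelope Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Subspace Method (ASM) solves the LASSO problem by a splitting iteration whose least squares step is confined to an estimated support. Zhu, Ma, Li, and Li proved its global convergence by analyzing the stages at which the proximal residual stalls. We give a short proof of their theorem. The confined step obeys one linear identity, from which it follows that the forward-backward envelope decreases for every admissible subspace and averaging factor. A single telescoping sum then yields boundedness, the end of backtracking, and convergence. One further estimate recovers their convergence framework for arbitrary step sizes and enlarges their explicit step-size range. No general position assumption on the measurement matrix is needed.
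\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, LASSO problem, alternating subspace method, forward-backward envelope, global convergence
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{parse} recovery asks for a vector $x^\dag\in\mathbb R^N$ with few non-zero entries, given a matrix $A\in\mathbb R^{M\times N}$ and noisy measurements $y\approx Ax^\dag$. A standard estimate is the solution of
\begin{equation}
\text{(LASSO)}\quad \min_{x\in\mathbb R^N} F(x):=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1,
\label{eq:lasso}
\end{equation}
where $\lambda>0$. Applied to \eqref{eq:lasso}, the Alternating Direction Method of Multipliers (ADMM) \cite{Boyd} takes turns between soft-thresholding and a linear system in all $N$ unknowns. The Alternating Subspace Method (ASM) of Zhu, Ma, Li, and Li \cite{ASM} solves that system only on the coordinates selected by the thresholding. Since these may miss part of the optimal support, the fixed-point theory of ADMM does not apply.

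The main theorem of \cite{ASM}, its Theorem~3, states that ASM nevertheless converges for all sufficiently small step sizes and identifies the optimal support. Its proof, the only one we know of, follows the norm of the proximal residual. This norm can stay constant away from the optimum. The proof therefore characterizes such plateaus, uses the general position of the columns of $A$ to show that each one ends, and transfers the resulting decrease to the iterates along a subsequence. Boundedness of the iterates requires a separate argument.

A different Lyapunov function is available for full-space methods. The forward-backward envelope of Patrinos and Bemporad \cite{PB,FBN} is, in the case of \eqref{eq:lasso}, the minimum value of the surrogate functional of Daubechies, Defrise, and De Mol \cite{DDD}. It decreases along Douglas--Rachford splitting, as shown in different forms by Patrinos, Stella, and Bemporad \cite{DRE}, Li and Pong \cite{LP}, and Themelis and Patrinos \cite{TP}. It also serves as the line-search merit function of active-set Newton methods for the LASSO \cite{FBN,SFP}. ASM, however, is not a full-space method and never evaluates the envelope. Does the envelope still decrease?

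We show that it does. The envelope and the way of comparing its successive values are taken from the works above, of which \cite[Theorem~4.1]{TP} is the closest. Our contribution is the observation that the subspace enters this comparison only through an orthogonal projection, and with a favorable sign. The resulting proof has three features: 1) \textbf{Brevity}: It consists of two lemmas of a few lines each and Appendix~\ref{app:main}, and it invokes no external convergence result. 2) \textbf{Fewer assumptions}: Of the generic conditions in \cite{ASM}, convergence needs only the uniqueness of the solution. 3) \textbf{Larger step sizes}: One additional estimate gives the general framework \cite[Theorem~2]{ASM} and improves the constant in \cite[Appendix~E]{ASM}.

Sec.~\ref{sec:iteration} recalls the iteration and derives the identity on which everything rests. Sec.~\ref{sec:global} establishes the main theorem. Sec.~\ref{sec:large} treats larger step sizes and the local rate, and is not needed for the main theorem.

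\section{Notations}

We write $[N]:=\{1,\ldots,N\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\succeq$ for the semidefinite order. We assume $A\neq0$, fix a step size $v>0$, and put $h(x):=\frac12\|y-Ax\|^2$ and
\begin{equation*}
H:=vA^TA,\qquad B:=I-H,\qquad L:=\|H\|=v\|A\|^2 .
\end{equation*}
The soft-thresholding operator $\mathcal S_{v\lambda}$ sends $m$ to the minimizer of $2v\lambda\|\xi\|_1+\|\xi-m\|^2$ over $\xi$, whose entries are $\mathrm{sgn}(m_i)\max\{|m_i|-v\lambda,0\}$. We use the continuous maps
\begin{align*}
\mu(x)&:=x-v\nabla h(x), & z(x)&:=\mathcal S_{v\lambda}(\mu(x)),\\
p(x)&:=(\mu(x)-z(x))/(v\lambda), & R(x)&:=z(x)-x.
\end{align*}
Note that $\mu(x)=Bx+vA^Ty$ and $|p_i(x)|=\min\{1,|\mu_i(x)|/(v\lambda)\}$. The \textit{proximal residual} $R(x)$ vanishes exactly when $-\nabla h(x)\in\lambda\partial\|x\|_1$, that is, when $x$ solves \eqref{eq:lasso}. The values of these maps at an iterate $x^k$ are denoted by $\mu^k,z^k,p^k,R^k$.

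\section{The ASM Iteration on LASSO}\label{sec:iteration}

\subsection{Preliminaries of ASM-L1}

Starting from any $x^0$, the ASM-L1 iteration selects an index set $\mE^k\supseteq\supp z^k$ and an averaging factor $d^k\in(0,1]$, and computes
\begin{equation}
\begin{aligned}
u^k&=\mathop{\arg\min}_{\supp u\subseteq\mE^k}\ h(u)+\frac1{2v}\|u-(z^k-v\lambda p^k)\|^2,\\
x^{k+1}&=x^k+d^kw^k,\qquad w^k:=u^k-x^k .
\end{aligned}
\label{eq:asm}
\end{equation}
Our $x^k$ and $u^k$ are called $x^k_{\mathrm{ave}}$ and $x^{k+1}$ in \cite{ASM}. The second step size $\hat v$ of that paper equals $v$, as in its global convergence theorems. Those theorems use subspaces $\mE^k$ that contain
\begin{equation}
\mE_0^k:=\{i:\ |p_i^k|\ge1-\epsilon\ \text{ or }\ |x_i^k|\ge C\},
\label{eq:E0}
\end{equation}
where $\epsilon\in(0,1)$ and $C>0$ are fixed. This set contains $\supp z^k$, and $\mE^k\supseteq\mE_0^k$ provides the margin
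\begin{equation}
|\mu_i^k|<(1-\epsilon)v\lambda\qquad(i\notin\mE^k).
\label{eq:margin}
\end{equation}

\begin{defi}[Safe Averaging Rule \cite{ASM}]\label{def:safe}
Let $d_I,\alpha\in(0,1)$ and $\mE^k\supseteq\mE_0^k$. Call $i\notin\mE^k$ \textit{violating} if $|\mu_i(u^k)|>v\lambda$, and in that case let $t_i\in(0,1)$ solve $|\mu_i(x^k+t_iw^k)|=v\lambda$. If no index is violating, then $d^k=d_I$. Otherwise a violating index $i_0$ is selected, and $d^k$ is the largest of $d_I,\alpha d_I,\alpha^2d_I,\ldots$ that does not exceed $t_{i_0}$.
\end{defi}

In \cite{ASM}, $i_0$ maximizes $|\mu_i(u^k)|$. We allow any selection.

When \eqref{eq:lasso} has a unique solution $x^*$, we put $\mE^*:=\supp x^*$ and
\begin{equation*}
\omega_0:=\min_{i\notin\mE^*}\{1-|\mu_i(x^*)|/(v\lambda)\}.
\end{equation*}
The \textit{generic conditions} of \cite{ASM} consist of this uniqueness, the inequality $\omega_0>0$, and two general position requirements on the columns of $A$, which we do not use.

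\subsection{Subspace Fidelity as a Linear Identity}

Let $P^k$ be the orthogonal projection onto the coordinates in $\mE^k$. The following identity is all that we need to know about $u^k$.

\begin{lemma}\label{lem:id}
The iteration \eqref{eq:asm} satisfies
\begin{equation}
R^k=w^k-\tfrac12P^kBw^k .
\label{eq:id}
\end{equation}
\end{lemma}
\begin{IEEEproof}
On $\mE^k$, the optimality condition for $u^k$ is $u^k+v\nabla h(u^k)=z^k-v\lambda p^k$, that is, $2u^k-\mu(u^k)=2z^k-\mu^k$. Outside $\mE^k$, both $u^k$ and $z^k$ vanish. Hence $2(u^k-z^k)=P^k(\mu(u^k)-\mu^k)=P^kBw^k$. Finally, $u^k-z^k=w^k-R^k$.
\end{IEEEproof}

\section{Envelope Descent and Global Convergence}\label{sec:global}

\subsection{The Descent of the Envelope}

Up to scaling, the surrogate functional \cite{DDD} and the forward-backward envelope \cite{PB} are
\begin{align*}
Q(\xi,x)&:=2vF(\xi)+\ip{\xi-x}{B(\xi-x)},\\
\Phi(x)&:=\min_\xi Q(\xi,x).
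\end{align*}
Since $H+B=I$, expanding the squares shows that $Q(\xi,x)$ equals $2v\lambda\|\xi\|_1+\|\xi-\mu(x)\|^2$ plus terms free of $\xi$. Thus, for every $v>0$, the minimum is attained at $\xi=z(x)$, and
\begin{equation}
\Phi(x^k)=Q(z^k,x^k)\ge2v\lambda\|z^k\|_1+\ip{R^k}{BR^k}.
\label{eq:value}
\end{equation}

\begin{lemma}\label{lem:descent}
For every $v>0$, the iteration \eqref{eq:asm} satisfies
\begin{equation}
\Phi(x^{k+1})\le\Phi(x^k)-d^k\ip{w^k}{B[(1-d^k)I+H]w^k}.
\label{eq:descent}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Phi(x^{k+1})\le Q(z^k,x^{k+1})$ and $z^k-x^{k+1}=R^k-d^kw^k$. Omitting the index $k$ on the right and using \eqref{eq:id},
\begin{align*}
\Phi(x^k)-\Phi(x^{k+1})
&\ge\ip{R}{BR}-\ip{R-dw}{B(R-dw)}\\
&=d\,[\,2\ip{R}{Bw}-d\ip{w}{Bw}\,]\\
&=d\,[\,(2-d)\ip{w}{Bw}-\|PBw\|^2\,].
\end{align*}
Now use $\|PBw\|\le\|Bw\|$ and $(2-d)B-B^2=B[(1-d)I+H]$.
\end{IEEEproof}

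\subsection{Convergence and Support Identification}

The matrix in \eqref{eq:descent} does not involve the subspace, and it is positive definite when $L<1$ and $d^k<1$. The envelope then drops at every step that moves the iterate, so there are no plateaus to analyze.

\begin{thm}[Global convergence]\label{thm:main}
Suppose that \eqref{eq:lasso} has a unique solution $x^*$ and that $v<1/\|A\|^2$. Let $\{x^k\}$ follow \eqref{eq:asm} with $\mE^k\supseteq\mE_0^k$ and the safe averaging rule. Then $x^k\to x^*$, and $d^k=d_I$ for all large $k$. If in addition $\epsilon<\omega_0$, then $\mE_0^k=\mE^*$ for all large $k$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Theorem~3 of \cite{ASM} asserts convergence and identification for $\mE^k=\mE_0^k$, under the generic conditions, for all $v$ up to some $v_0>0$. It is thus contained in Theorem~\ref{thm:main}, with any $v_0<1/\|A\|^2$.

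\section{Larger Step Sizes and the Local Rate}\label{sec:large}

\subsection{Convergence under Residual Control}

Two results in \cite{ASM} reach larger step sizes by controlling the residual outside the subspace. First, its Appendix~E obtains the value $v_0=4/\|A\|^2$ from the contraction
\begin{equation}
\|(I-P^k)R^{k+1}\|\le(1-d^k)\|(I-P^k)R^k\|.
\label{eq:contract}
\end{equation}
The safe averaging rule ensures \eqref{eq:contract} when $i_0$ has the smallest $t_i$. Indeed, $z^k$, $u^k$, and $z^{k+1}$ then all vanish outside $\mE^k$, so that $R_i^{k+1}=-x_i^{k+1}=(1-d^k)R_i^k$ there. When $i_0$ maximizes $|\mu_i(u^k)|$, another index may cross the threshold first. In that case \eqref{eq:contract} has to be assumed: without it, the iteration can cycle for some $v<4/\|A\|^2$ (see Appendix~\ref{app:cycle}). Theorem~\ref{thm:main} holds for either selection.

Second, its Theorem~2 allows any $v$. In the strengthened form of \cite[Appendix~C]{ASM}, the hypothesis is the \textit{non-monotonic descent condition}
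\begin{equation}
\begin{aligned}
\|R^{k+1}\|^2&\le(1+a_k)\,[\,\|R^k\|^2-c_0d^k\delta^k\,],\\
\delta^k&:=\|(I-P^k)R^{k+1}\|^2+\|(I-P^k)R^k\|^2,
\end{aligned}
\label{eq:nonmono}
\end{equation}
with $c_0>0$, $a_k\ge0$, and $\sum a_k<\infty$. The basic form assumes \eqref{eq:contract} and $\|P^kR^{k+1}\|\le\|P^kR^k\|$. These imply \eqref{eq:nonmono} with $c_0=1$ and $a_k=0$, because $(1+d)(1-d)^2\le1-d$ on $[0,1]$.

Lemma~\ref{lem:descent} covers both results. For large $v$ the envelope can rise by at most $d^k\|Hw^k\|^2$ in one step, and in both settings these amounts are summable.

\begin{thm}[Larger step sizes]\label{thm:large}
Suppose that \eqref{eq:lasso} has a unique solution $x^*$. Let $\{x^k\}$ follow \eqref{eq:asm}, and assume one of the following for all $k$:
\begin{enumerate}
\item[(a)] $v<4(2-d_I)/\|A\|^2$, $\mE^k\supseteq\mE_0^k$, $d^k$ obeys the safe averaging rule, and \eqref{eq:contract} holds;
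\item[(b)] $v>0$ is arbitrary, $0<d_1\le d^k\le d_2<1$, and \eqref{eq:nonmono} holds.
\end{enumerate}
Then $x^k\to x^*$. If in addition $\epsilon<\omega_0$, then $\mE_0^k=\mE^*$ for all large $k$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

The range in (a) always includes $4/\|A\|^2$, and for $d_I=1/2$ it is $v<6/\|A\|^2$. Part (b) drops the requirement of \cite{ASM} that $d^k$ take finitely many values. The bound $d_2<1$ (cf.\ \cite[Definition~4]{ASM}) cannot be dropped: if $y=0$, $\mE^k=[N]$, $d^k=1$, and $x^0\neq0$ is a small null vector of $A$, then $x^{k+1}=-x^k$.

\subsection{Geometric Convergence after Identification}

For completeness, we derive the local rate \cite[Theorem~1]{ASM} from Lemma~\ref{lem:id}; the computation is essentially the original one. Let $x^*$ be unique, let $P$ project onto the coordinates in $\mE^*$, and let $\hat H$ be the principal submatrix of $H$ on $\mE^*$. Define
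\begin{align*}
\|e\|_*&:=\|PBe\|+\|(I-P)e\|,\\
C_v&:=\|(I-\hat H)(I+\hat H)^{-1}\|.
\end{align*}
The seminorm $\|\cdot\|_*$ is a norm when $I-\hat H$ is invertible. If $\hat H$ were singular, $F$ would be affine, hence constant, on a short segment centered at $x^*$. So $\hat H$ is positive definite and $C_v<1$.

\begin{prop}[Local rate]
If $x^k\to x^*$ and $\mE^k=\mE^*$ for all large $k$, then for all large $k$,
\begin{equation*}
\|x^{k+1}-x^*\|_*\le(1-d^k+d^kC_v)\,\|x^k-x^*\|_* .
\end{equation*}
\end{prop}
\begin{IEEEproof}
Put $e:=x^k-x^*$ and $f:=u^k-x^*$. For large $k$ we have $f=Pf$ and $Pp^k=Pp(x^*)$, so $z^k-x^*=PBe$. Then \eqref{eq:id} reads $f-PBe=\frac12PB(f-e)$, that is, $P(I+H)f=PBe$. Hence $\|f\|_*=\|P(I-H)f\|\le C_v\|e\|_*$. Apply the triangle inequality to $x^{k+1}-x^*=(1-d^k)e+d^kf$.
\end{IEEEproof}

This includes the choice $\mE^k=\supp z^k$, which by continuity eventually equals $\mE^*$ if $x^k\to x^*$ and $\omega_0>0$.

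\section{Conclusion}

Confining the fidelity step of ADMM to a subspace that contains the thresholded support preserves the descent of the forward-backward envelope. This gives the global convergence of ASM-L1 by one telescoping sum, and residual estimates are needed only when $v\|A\|^2\ge1$. We have not determined whether the bound $4(2-d_I)/\|A\|^2$ is sharp.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: Summation.} The eigenvalues of $H$ lie in $[0,L]$ with $L<1$, and $d^k\le d_I$. Hence $B\succeq0$ and $B[(1-d^k)I+H]\succeq cI$, where $c:=(1-L)(1-d_I)>0$. Summing \eqref{eq:descent} and using \eqref{eq:value}, we obtain for every $n$
\begin{equation*}
2v\lambda\|z^n\|_1+c\sum_{k<n}d^k\|w^k\|^2\le\Phi(x^0).
\end{equation*}
Therefore
\begin{equation}
\sup_k\|z^k\|<\infty,\qquad\sum_kd^k\|w^k\|^2<\infty .
\label{eq:key}
\end{equation}

\textbf{Step 2: Backtracking ends.} If $d^k<d_I$, then $d^k>\alpha t_{i_0}$, while \eqref{eq:margin} and the definition of $t_{i_0}$ give $t_{i_0}|(Bw^k)_{i_0}|>\epsilon v\lambda$. Thus $\|B(d^kw^k)\|>\alpha\epsilon v\lambda$. But $\|d^kw^k\|^2\le d^k\|w^k\|^2\to0$ by \eqref{eq:key}. So $d^k=d_I$ for all large $k$.

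\textbf{Step 3: Convergence.} Since $\inf_kd^k>0$, \eqref{eq:key} gives $w^k\to0$, and \eqref{eq:id} gives $R^k\to0$. Hence $x^k=z^k-R^k$ is bounded, and each of its accumulation points is a zero of $R$. The only zero is $x^*$, so $x^k\to x^*$.

\textbf{Step 4: Identification.} Let $\epsilon<\omega_0$. For $i\in\mE^*$ we have $z_i(x^*)=x_i^*\neq0$, so $|p_i(x^*)|=1>1-\epsilon$. For $i\notin\mE^*$ we have $|p_i(x^*)|\le1-\omega_0<1-\epsilon$ and $|x_i^*|=0<C$. These strict inequalities persist near $x^*$, so \eqref{eq:E0} gives $\mE_0^k=\mE^*$ for all large $k$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Steps 2--4 of Appendix~\ref{app:main} do not use the bound on $v$, and Step~2 is unnecessary in case (b). It therefore suffices to prove \eqref{eq:key}.

\subsection{A Residual Estimate}

We omit the index $k$, mark values at $x^{k+1}$ by a prime, and put $r:=(I-P)R$ and $r':=(I-P)R'$, where $P=P^k$. From $R'=R+(z'-z)-dw$, $\mu'-\mu=dBw$, and \eqref{eq:id},
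\begin{equation*}
PR'=(1-d)PR+P\,[(z'-z)-\tfrac12(\mu'-\mu)].
\end{equation*}
Soft-thresholding places $z_i'-z_i$ between $0$ and $\mu_i'-\mu_i$, so the last term has norm at most $d\|\frac12PBw\|$. Moreover, $\frac12PBw=\frac12P(w-Hw)$, whereas $PR=\frac12P(w+Hw)$ by \eqref{eq:id}. By convexity of the squared norm,
\begin{align*}
\|PR'\|^2&\le(1-d)\|PR\|^2+d\,\|\tfrac12PBw\|^2\\
&=\|PR\|^2-d\ip{Pw}{Hw}.
\end{align*}
This is a form of the estimate that follows \cite[Proposition~2]{ASM}. By \eqref{eq:id} again, $Pw=w-r$. We also have $\ip{w}{Hw}\ge\|Hw\|^2/L$ and $\ip{r}{Hw}\le\theta\|r\|^2+\|Hw\|^2/(4\theta)$ for any $\theta>0$. Consequently,
\begin{equation}
\Big(\frac1L-\frac1{4\theta}\Big)\,d\,\|Hw\|^2\le\|R\|^2-\|R'\|^2+\eta,
\label{eq:res}
\end{equation}
where $\eta:=\|r'\|^2-(1-\theta d)\|r\|^2$.

\subsection{Summation}

In case (a), take $\theta=2-d_I>L/4$. Then \eqref{eq:contract} gives $\eta\le d(d-d_I)\|r\|^2\le0$.

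In case (b), take $\theta=L$, so that $\eta^k\le(1+L)\delta^k$. By \eqref{eq:nonmono}, $\|R^k\|^2\le K:=\|R^0\|^2\prod_j(1+a_j)<\infty$, and
\begin{equation*}
c_0d_1\delta^k\le\|R^k\|^2-\|R^{k+1}\|^2+Ka_k .
\end{equation*}
Thus $\sum_k\delta^k<\infty$.

In both cases, summing \eqref{eq:res} shows that $\{R^k\}$ is bounded and that $S:=\sum_kd^k\|Hw^k\|^2$ is finite. Let $\bar d<1$ denote $d_I$ in case (a) and $d_2$ in case (b). Then
\begin{equation*}
B[(1-d)I+H]=(1-d)I+dH-H^2\succeq(1-\bar d)I-H^2 .
\end{equation*}
Summing \eqref{eq:descent} and using \eqref{eq:value} now gives
\begin{multline*}
2v\lambda\|z^n\|_1+(1-\bar d)\sum_{k<n}d^k\|w^k\|^2\\
\le\Phi(x^0)+S-\ip{R^n}{BR^n}.
\end{multline*}
The right-hand side is bounded in $n$, which proves \eqref{eq:key}. \hfill\IEEEQED

\section{A Cycle in the Absence of \eqref{eq:contract}}\label{app:cycle}

This example is not used in any proof. Let $i_0$ maximize $|\mu_i(u^k)|$. Take $v=\lambda=C=1$, $\epsilon=10^{-4}$, $d_I=0.9$, $\alpha=1/2$, $n=10^4$, $M=N=n+1$, and
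\begin{equation*}
A^TA=\begin{pmatrix}3.9\,I_n&0.004\cdot\mathbf 1\\0.004\cdot\mathbf 1^T&1\end{pmatrix},\quad
A^Ty=\begin{pmatrix}1.0284\cdot\mathbf 1\\1.03\end{pmatrix},
\end{equation*}
where $\mathbf 1\in\mathbb R^n$ is the all-ones vector. The eigenvalues of $A^TA$ are $3.9$ and those of $\left(\begin{smallmatrix}3.9&0.4\\0.4&1\end{smallmatrix}\right)$, so they lie in $(0,4)$. At $x(s):=(s\mathbf 1,0)$ we have
\begin{equation*}
\mu_j=1.0284-2.9s\quad(j\le n),\qquad\mu_N=1.03-40s .
\end{equation*}
The solution is $x(0.0284/3.9)$, with $\omega_0>1/4$. As $A$ is invertible, the generic conditions hold. We use $\mE^k=\mE_0^k$.

At $s=0.01$ we have $(\mu_j,\mu_N)=(0.9994,0.63)$, so $\mE^k=\emptyset$ and $u^k=0$. The rule selects $i_0=N$ with $t_N=0.925$. Hence $d^k=0.9$, and the next iterate is $x(0.001)$.

At $s=0.001$ we have $(\mu_j,\mu_N)=(1.0255,0.99)$, so $\mE^k=[n]$. The optimality condition $4.9u_j-1.0284=0.0255-1$ gives $u^k=x(0.011)$, where $\mu_N=0.59$. Hence $d^k=0.9$, and the iteration returns to $x(0.01)$.

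\end{document}
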